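# Recovering and Clustering Random Tensor Subspaces of Nearly Full Rank under Randomly Located Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recovery guarantee for tensor low-rank representation (TLRR) needs a dictionary that already spans the clean data, and a tubal rank smaller than the dimensions by a logarithmic factor. We remove both requirements for random data whose errors have random locations and arbitrary values. First, convex programming recovers an $m\times m\times n_3$ tensor with Gaussian factors and tubal rank $(1-\varepsilon)m$ from an error rate that depends only on $\varepsilon$. The failure probability is at most $8\exp(-c\varepsilon^3\sqrt{mn_3})$, so the result covers both large matrices and long $2\times2\times n_3$ tensors. Second, take any number of tensor subspaces of fixed dimension $d$, perturbed at a fixed Gaussian noise level, with Gaussian samples. If $n_3$ exceeds a constant times the squared logarithm of the other dimensions, then $d+1$ rows and $d+1$ samples per subspace suffice for exact clustering and recovery at a constant error rate. Neither $d+1$ can be reduced. Both results rest on a logarithm-free bound for the Gaussian width of the intersection of an $\ell_1$ ball with a tensor nuclear norm ball.

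**Index Terms.** Tensor low-rank representation, robust tensor PCA, tensor data clustering, Gaussian width

## 1 Introduction

We observe a tensor

$$\mathcal X=\mathcal L_0+\mathcal E_0\in\mathbb R^{n_1\times n_2\times n_3}.\tag{1}$$

Each of the $n_2$ lateral slices of $\mathcal L_0$ is a sample from one of $k$ unknown tensor subspaces, and $\mathcal E_0$ holds gross errors. The task is to restore $\mathcal L_0$ exactly and to group the samples by subspace.

Zhou et al. [1] posed this problem with high-dimensional data and few samples in mind. Their method, TLRR, minimizes $\|\mathcal Z\|_*+\lambda\|\mathcal E\|_1$ subject to $\mathcal X=\mathcal A*\mathcal Z+\mathcal E$. Their theory has three restrictions:

- The dictionary $\mathcal A$ must span the unknown clean data.
- The subspaces must be independent for the clustering guarantee.
- The tubal rank must be $O(\min(n_1,n_2)/\log(n_3\max(n_1,n_2)))$.

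The last bound falls below one when there are few samples and the tubes are long. Yet this is the regime of their image experiments, where a color image is treated as three samples.

We ask how few samples are needed when no dictionary is given. For the random models studied here and long tubes, the answer is one more than the dimension of the subspace. The decoder is robust tensor PCA (R-TPCA) [3], that is, TLRR with the identity dictionary:

$$\min_{\mathcal L}\ \Phi(\mathcal L):=\|\mathcal L\|_*+\lambda\|\mathcal X-\mathcal L\|_1 .\tag{2}$$

Our contributions are as follows.

1) We bound the Gaussian width of the set of tensors that are small in both norms of (2). The bound contains no logarithm of any dimension (Theorem 1).

2) We prove that (2) is exact when the singular vectors of the Fourier slices are suitably random and the errors are randomly located at a small enough rate (Theorem 2). The error values may be chosen with full knowledge of the data. For square Gaussian tensors, every rank ratio below one tolerates an error rate that depends only on that ratio (Theorem 3).

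3) For randomly perturbed subspaces of bounded dimension with Gaussian samples, we give an algorithm that clusters and recovers the data from one extra sample per subspace (Theorem 4). It needs $n_3\gtrsim\log^2(n_1n_2)$ and a small constant rate of randomly located errors. The subspaces may be dependent, and $\mathcal L_0$ may have full tubal rank.

4) We show that in this model no method can succeed with fewer samples or fewer rows (Proposition 1).

## 2 Related Work

Candès et al. [4] proved that the matrix case of (2) corrects a constant fraction of randomly located errors for incoherent $m\times m$ matrices of rank $O(m/\log^2m)$. Lu et al. [3] extended this to the t-product of [2]. Later work treats missing entries [5], other transforms [6] and tube-wise errors [7]. Low-rank representation [8], [9] and TLRR [1] introduce a dictionary. To our knowledge, the published guarantees for (2) at a constant error rate all lose a logarithmic factor in the rank. They do apply to deterministic incoherent data, which ours do not.

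The closest logarithm-free result is the demixing theory of McCoy and Tropp [10]. It rotates one component by a Haar matrix on the whole ambient space, which does not describe (1). A recent preprint [11] obtains Gaussian phase transitions for basis pursuit with subsampled transforms. There the measurement operator is known.

For clustering, Kernfeld et al. [12] treat clean tensor data, Wu [13] treats corrupted samples, and Charles et al. [14] treat perturbed vector data. Our affinity is related to correlation thresholding [15]. Comparing rows of an affinity matrix is familiar from network estimation [16], and our perturbation model follows smoothed analysis [17].

Our proofs borrow several known ideas:

- Maurey's empirical method combined with Dudley's integral, as in [18].
- Finite exponents in place of the $\ell_\infty$ norm to save logarithms, as in [19].
- Truncation, as used for Kashin representations [20].
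- Lower bounds on nonnegative processes through their mean and a width, as in [21].

## 3 Notations and Preliminaries

### 3.1 Notations

Put $n=n_3$ and $m=\max(n_1,n_2)$. A real tensor $\mathcal H$ has frontal slices $H_t$, $t\in\mathbb Z_n$, and Fourier slices

$$\hat H_f=n^{-1/2}\sum_t e^{-2\pi\mathrm i ft/n}H_t .$$

This transform is unitary, and $\hat H_{-f}$ is the complex conjugate of $\hat H_f$. The t-product $\mathcal A*\mathcal Z$ has Fourier slices $\sqrt n\,\hat A_f\hat Z_f$. The tubal rank of $\mathcal H$ is $\max_f\operatorname{rank}\hat H_f$. If all $\hat A_f$ have full column rank $d$, the lateral slices $\mathcal A*\mathcal Z$ form a tensor subspace of dimension $d$.

The norms $\|\cdot\|_1$, $\|\cdot\|_4$ and $\|\cdot\|_F$ are entrywise. The tensor nuclear norm of [1] is $\|\mathcal H\|_*=n^{-1/2}\sum_f\|\hat H_f\|_*$. We use the rescaled norms

$$a(\mathcal H)=\frac{\|\mathcal H\|_1}{\sqrt m},\qquad b(\mathcal H)=\sum_f\|\hat H_f\|_* .$$

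For matrices, $\|A\|$ is the spectral norm, $|A|=(A^*A)^{1/2}$, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^*B)$. A *Gaussian tensor* has independent $N(0,1)$ entries. The Gaussian width of a set $K$ is $w(K)=\mathbb E\sup_{\mathcal H\in K}\langle\mathcal W,\mathcal H\rangle$, with $\mathcal W$ Gaussian. The subgaussian norm is $\|\cdot\|_{\psi_2}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

### 3.2 Preliminaries

We use Hoeffding's inequality, Gaussian concentration and the following results.

**(F1) Dudley's inequality** [22, Sec. 8.1]. We have $w(K)\le C\int_0^\infty\sqrt{\log N(K,s)}\,ds$, where $N(K,s)$ is the Euclidean covering number.

**(F2) Talagrand's comparison inequality** [22, Secs. 8.5–8.6]. Let $\xi$ be a continuous process on a bounded set $K\ni0$, with $\xi(0)=0$ and $\|\xi(x)-\xi(y)\|_{\psi_2}\le\Lambda\|x-y\|_F$. With probability at least $1-2e^{-u^2}$,
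$$\sup_K|\xi|\le C\Lambda\Big(w(K)+u\sup_{x\in K}\|x\|_F\Big).$$

**(F3) Latała's inequality** [23]. An $n_1\times n_2$ matrix with independent centered entries whose fourth moments are at most $v^4$ has expected spectral norm at most $Cv\sqrt m$. The complex case follows by taking real and imaginary parts.

**(F4) Araki–Yamagami inequality** [24]. We have $\||A|-|B|\|_F\le\sqrt2\|A-B\|_F$. Rectangular matrices are covered by padding with zeros.

**(F5) Haar concentration** [25, Ch. 5]. If $F$ is $\Lambda$-Lipschitz on $SO(p)$ or $U(p)$ in the Frobenius metric, with $p\ge2$, then $\|F-\mathbb EF\|_{\psi_2}\le C\Lambda/\sqrt p$.

## 4 Sparsity in Two Domains

Problem (2) measures one term in the original domain and the other in the Fourier domain. We study the two together through the set

$$K_\theta=\{\mathcal H:\ a(\mathcal H)\le\theta,\ b(\mathcal H)\le1\}.$$

**Theorem 1.** *For all $n_1,n_2,n_3$ and all $\theta\in(0,1]$,*

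$$w(K_\theta)\le C\sqrt m\;\theta\sqrt{\log(2/\theta)}.\tag{3}$$

*Moreover, let $\xi$ be a continuous process with $\xi(0)=0$ and $\|\xi(\mathcal H)-\xi(\mathcal H')\|_{\psi_2}\le\Lambda\|\mathcal H-\mathcal H'\|_F/\sqrt m$. With probability at least $1-2e^{-\theta\sqrt{mn}}$,*

$$\sup_{K_\theta}|\xi|\le C\Lambda\,\theta\sqrt{\log(2/\theta)}.\tag{4}$$

The proof is in Appendix A. For fixed $m$ and $\theta$, each of the two balls alone has width of order $\sqrt{\log n}$. Their intersection has bounded width, because few tensors are concentrated in both domains at once.

## 5 Exact Data Recovery

### 5.1 Conditions on the Data and the Errors

Let $U_f\Sigma_fV_f^*$ be the reduced SVD of the $f$th Fourier slice of $\mathcal L_0$. Put

$$G_f=U_fV_f^*,\qquad P_f=I-G_fG_f^*,\qquad Q_f=I-G_f^*G_f .$$

**Definition 1 (Diffuse tensor).** Let $\varepsilon\in(0,1]$ and $\Gamma\ge1$. A random tensor $\mathcal L_0$ is *$(\varepsilon,\Gamma)$-diffuse* if the following hold.

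1) The matrices $G_0,\dots,G_{\lfloor n/2\rfloor}$ are independent and centered, and $P_f$ is independent of $Q_f$ for each $f$.
2) $\mathbb EP_f\succeq\varepsilon I$ and $\mathbb EQ_f\succeq\varepsilon I$ for each $f$.
3) For each $f$, each $R\in\{G_f,P_f,Q_f\}$ and each fixed matrix $B$, we have $\|\langle R-\mathbb ER,B\rangle\|_{\psi_2}\le\Gamma\|B\|_F/\sqrt m$.

The nonzero singular values are unrestricted. Condition 3 always holds with $\Gamma=Cm$, since $\|R\|_F\le\sqrt m$.

**Definition 2 (Random support).** A set $\Omega$ of entries is *$(\rho,\ell)$-random* if each entry belongs to $\Omega$ with probability at most $\rho$, and the entries split into fixed groups of size at most $\ell$ whose intersections with $\Omega$ are independent.

The case $\ell=1$ includes the usual Bernoulli model. We do not assume that $\Omega$ is independent of $\mathcal L_0$.

### 5.2 Recovery Guarantees

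**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\mathcal L_0$ be $(\varepsilon,\Gamma)$-diffuse, let $M\ge C_0\Gamma\sqrt{\log(2\Gamma/\varepsilon)}$, and set*

$$\lambda=\frac M{\sqrt{mn}},\qquad\theta=\frac{\varepsilon^2}M .$$

*Let $\Omega$ be $(\rho,\ell)$-random with $\rho\le(\theta/2)^{C_0\ell}$. With probability at least $1-8e^{-\theta\sqrt{mn}}$, for every $\mathcal E_0$ supported in $\Omega$ and every $\mathcal L$,*

$$\Phi(\mathcal L)-\Phi(\mathcal L_0)\ge\frac\lambda4\|\mathcal L-\mathcal L_0\|_1.\tag{5}$$

*In particular, $\mathcal L_0$ is the unique solution of (2).*

The proof is in Appendix B and uses no dual certificate. Inequality (5) also shows that approximate minimizers are accurate. If dense noise $\mathcal D$ is added to $\mathcal X$, the objective changes by at most $\lambda\|\mathcal D\|_1$. Every minimizer then lies within $8\|\mathcal D\|_1$ of $\mathcal L_0$ in the $\ell_1$ norm.

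We next apply Theorem 2 to independent subspaces, the setting of [1].

**Theorem 3.** *There are absolute constants $C_1,C_2$ with the following property. Let $\mathcal L_0=[\mathcal A_1*\mathcal Z_1,\dots,\mathcal A_k*\mathcal Z_k]$, where $\mathcal A_j\in\mathbb R^{n_1\times d_j\times n}$ and $\mathcal Z_j\in\mathbb R^{d_j\times q_j\times n}$ are independent Gaussian tensors and $d_j\ge1$. Put $r=\sum_jd_j$, and suppose that*

$$\varepsilon:=\frac1m\min(n_1-r,\ q_1-d_1,\dots,q_k-d_k)>0 .$$

*Let $\Omega$ be $(\rho,1)$-random with $\rho\le(\varepsilon/2)^{C_2}$, and let $\lambda=C_1/(\varepsilon\sqrt{mn})$. With probability at least $1-8\exp(-\varepsilon^3\sqrt{mn}/C_1)$:*

1) *For every $\mathcal E_0$ supported in $\Omega$, the unique solution of (2) is $\mathcal L_0$.*
2) *The minimizer of $\|\mathcal Z\|_*$ subject to $\mathcal L_0=\mathcal L_0*\mathcal Z$ has a nonzero $(s,s')$ tube exactly when samples $s$ and $s'$ belong to the same subspace.*

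The proof is in Appendix C.

### 5.3 Comparison with Earlier Guarantees

Table 1 compares the results for $k=1$ and $n_1=n_2=m$, at a constant rate of randomly located errors. Here $\mu$ is the incoherence parameter of each paper.

**TABLE 1. Admissible Tubal Rank**

| Result | Data | Spanning dictionary | Tubal rank |
|---|---|---|---|
| R-TPCA [3] | incoherent | not needed | $cm/(\mu\log^2(mn))$ |
| TLRR [1] | incoherent | needed | $cm/(\mu\log(mn))$ |
| Theorem 3 | Gaussian factors | not needed | $(1-\varepsilon)m$, any fixed $\varepsilon>0$ |

The failure probability tends to zero when either $m$ or $n$ grows. With $n=1$, Theorem 3 gives exact matrix robust PCA at rank $0.99m$. With $m=2$, it recovers a long $2\times2\times n$ tensor of tubal rank one. In both cases the admissible error rate is a positive absolute constant.

## 6 Data Clustering from the Fewest Samples

### 6.1 Data Model

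We now allow arbitrarily many, possibly dependent, subspaces. Fix $d\ge1$ and $\sigma\in(0,1]$. For $j=1,\dots,k$, let $1\le d_j\le d$. Let $\mathcal B_j\in\mathbb R^{n_1\times d_j\times n}$ be any deterministic tensor whose Fourier slices have entries of modulus at most one. Every tensor subspace has such a basis, for example one whose Fourier slices have orthonormal columns. The $\mathcal B_j$ may coincide.

Cluster $j$ consists of the $q_j$ lateral slices of

$$n^{-1/2}\mathcal A_j*\mathcal Z_j,\qquad\mathcal A_j=\mathcal B_j+\sigma\mathcal W_j,\tag{6}$$

where all $\mathcal W_j$ and $\mathcal Z_j$ are independent Gaussian tensors. The samples form $\mathcal L_0$ in a fixed, unknown order.

### 6.2 Algorithm and Guarantee

For a vector $y$, let $\varphi(y)=yy^*/(1+\|y\|^2)$.

**Algorithm 1. Clustering and Recovery**

**Input:** data $\mathcal X$, dimension bound $d$, and parameters $T,\gamma,M$.

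1. Keep the first $d+1$ rows of each sample $s$ and clip their entries to $[-T,T]$. Let $\hat y_{s,f}$ be the Fourier slices of the result.
2. Compute the affinities $W(s,s')=\frac1n\sum_f\langle\varphi(\hat y_{s,f}),\varphi(\hat y_{s',f})\rangle$.
3. Link $s$ and $s'$ if $|W(s,u)-W(s',u)|\le\gamma/4$ for every other sample $u$. Take the connected components as clusters.
4. For a cluster of size $q$, cover its part of $\mathcal X$ by blocks of size $(d+1)\times\min(q,d+1)\times n$. Use a fixed rule and at most $n_1q$ blocks, which may overlap.
5. Solve (2) on each block with $\lambda=M/\sqrt{(d+1)n}$.

**Output:** the clusters and the recovered blocks.

**Theorem 4.** *For all $d\ge1$ and $\sigma\in(0,1]$ there are positive constants $\rho_0,T,\gamma,M,c,C$, depending only on $d$ and $\sigma$, with the following property. Let $\mathcal L_0$ follow (6), with $n_1\ge d+1$ and $q_j\ge d_j+1$ for all $j$. Suppose that the frontal slices of $\Omega$ are independent and that each entry lies in $\Omega$ with probability at most $\rho_0$. With probability at least*

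$$1-C(n_1n_2+n_2^2)e^{-c\sqrt n},$$

*Algorithm 1 returns the true clusters and $\mathcal L_0$ for every $\mathcal E_0$ supported in $\Omega$.*

The proof is in Appendix D. For fixed $d$, clustering takes $O(n_2n\log n+n_2^2n+n_2^3)$ operations. Recovery takes at most $n_1n_2$ convex programs, each with $O(n)$ variables. The algorithm is not told $k$ or the $d_j$.

The errors may be arbitrarily dependent within a frontal slice, so they may destroy the same positions in every sample. After vectorization, such errors erase whole rows of the data matrix. A bound on matrix rank cannot determine those rows, but the tensor model does.

### 6.3 Necessity of the Conditions

**Proposition 1.** *In model (6), set each entry to zero with probability $\rho$, independently of the other entries and of the data. Consider any estimator, even one given the labels, $\Omega$ and all $\mathcal B_j$.*

1) *If $q_j\le d_j$ or $n_1\le d_j$ for some $j$, it recovers $\mathcal L_0$ with probability at most $(1-\rho)^{n_1q_jn}$.*
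2) *If we take $\sigma=0$ and some $\mathcal B_j\neq0$ is supported on its first frontal slice, it recovers $\mathcal L_0$ with probability at most $(1-\rho^{n_1q_j})^n$.*

The proof is in Appendix E. Thus the numbers of samples and rows in Theorem 4 are optimal, and the perturbation cannot simply be dropped.

## 7 Conclusion

For the random models above, exact recovery from a constant rate of randomly located errors needs neither low rank nor a dictionary. With long tubes, one missing dimension in each Fourier slice is enough, and this gives the optimal number of samples per cluster. We have not optimized the constants, and the resulting error rates are small. Our results do not cover adversarial error locations.

## Appendix A: Proof of Theorem 1

Every entry of $\mathcal H$ has modulus at most $b(\mathcal H)/\sqrt n$. Hence

$$\|\mathcal H\|_F^2\le\theta\sqrt{m/n}\qquad\text{on }K_\theta.\tag{7}$$

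**Lemma 1.** *For $\tau\ge1$, the set $K_\theta$ contains a net of radius $r_\tau=7m\tau/\sqrt n$ whose cardinality is at most $\exp(Cmn\tau^{-5/2})$.*

*Proof.* If $\tau^3>n$, then (7) shows that $\{0\}$ is such a net. Assume $\tau^3\le n$, and put $J=\lceil n/\tau^3\rceil\le\min(n,2n/\tau^3)$.

The vectors $h_f(t)=n^{-1/2}(\cos+\sin)(2\pi ft/n)$ form an orthonormal basis of $\mathbb R^n$. The coefficient of a tube $x$ on $h_f$ is $\operatorname{Re}\hat x_f-\operatorname{Im}\hat x_f$. Since $\|\hat H_f\|_1\le m\|\hat H_f\|_*$, the coefficients of all tubes of $\mathcal H\in K_\theta$ have total modulus at most $\sqrt2m$.

Thus $\mathcal H$ is a convex combination of $0$ and the atoms $\pm\sqrt2m\,e_{ij}\otimes h_f$. There are at most $2m^2n$ atoms. Each frontal slice of an atom has Frobenius norm at most $2m/\sqrt n$.

Let $\mathcal Y$ be the average of $J$ independent draws from this convex combination. The average of $J$ independent centered vectors of norm at most $B$ has fourth moment at most $3B^4/J^2$. Therefore

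$$\mathbb E\|\mathcal H-\mathcal Y\|_4^4\le\sum_t\mathbb E\|H_t-Y_t\|_F^4\le\frac{768m^4}{nJ^2}.$$

Assign to each $\mathcal H$ one average $\mathcal Y$ with $\|\mathcal H-\mathcal Y\|_4\le6mn^{-1/4}J^{-1/2}$. If $\Delta$ is the difference of two tensors with the same assigned average, Hölder's inequality gives

$$\|\Delta\|_F^3\le\|\Delta\|_1\|\Delta\|_4^2\le2\sqrt m\cdot\frac{144m^2}{\sqrt n\,J}\le r_\tau^3 .$$

One representative for each assigned average therefore forms a net. The number of averages is at most $\binom{2m^2n+J}{J}\le(3em^2n/J)^J$. Its logarithm is at most $2n\tau^{-3}\log(3em^2\tau^3)\le Cmn\tau^{-5/2}$. ∎

*Step 1: the net.* Take $\tau=(m/\theta)^4$, and let $\mathcal N$ be the net from Lemma 1. Bound $N(\mathcal N,s)$ by $|\mathcal N|$ for $s\le2r_\tau$, and by $N(K_\theta,s/2)$ for larger $s$. Then (F1) and Lemma 1 give

$$w(\mathcal N)\le Cm^{3/2}\Big(\tau^{-1/4}+\int_\tau^\infty x^{-5/4}\,dx\Big)\le C\theta\sqrt m .\tag{8}$$

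Every element of $K_\theta$ is a point of $\mathcal N$ plus a remainder $\Delta$ with

$$a(\Delta)\le2\theta,\qquad b(\Delta)\le2,\qquad\|\Delta\|_F\le r_\tau=7m^5\theta^{-4}n^{-1/2}.$$

*Step 2: the remainder.* Let $\mathcal W$ be Gaussian. Let $\mathcal S$ be its entrywise soft thresholding at level $u$, given by $g\mapsto\operatorname{sign}(g)(|g|-u)_+$. Put $x_f=(\|\hat S_f\|-\theta\sqrt m)_+$. The entries of $\mathcal W-\mathcal S$ have modulus at most $u$, and $\|\hat\Delta_f\|_*\le\sqrt m\|\hat\Delta_f\|_F$. By Parseval's identity and Cauchy–Schwarz,

$$\begin{aligned}\langle\mathcal W,\Delta\rangle&\le u\|\Delta\|_1+\sum_f\|\hat S_f\|\,\|\hat\Delta_f\|_*\\&\le2(u+1)\theta\sqrt m+\sqrt m\,r_\tau\Big(\sum_fx_f^2\Big)^{1/2}.\end{aligned}\tag{9}$$

Let $v^4$ be the fourth moment of an entry of $\mathcal S$, so that $v^4\le3e^{-u^2/2}$. Choose $u=C\sqrt{\log(2/\theta)}$ so that $v\le c\theta^{32}$, with $c$ small.

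For fixed $f$, the entries of $\hat S_f$ are independent and centered. Their second moments are at most $v^2$ and their fourth moments at most $3v^4$. By (F3), $\mathbb E\|\hat S_f\|\le\theta\sqrt m/2$.

The map $\mathcal W\mapsto\|\hat S_f\|$ is 1-Lipschitz. Gaussian concentration gives $\mathbb P(x_f>y)\le e^{-\theta^2m/8}e^{-y^2/2}$, and hence $\mathbb Ex_f^2\le2e^{-\theta^2m/8}$. Also $\mathbb Ex_f^2\le\mathbb E\|\hat S_f\|_F^2\le m^2v^2$. The geometric mean of these two bounds gives

$$\mathbb Ex_f^2\le\sqrt2\,mv\,e^{-\theta^2m/16}\le Cmv(\theta^2m)^{-11}\le C\theta^{10}m^{-10}.$$

So the last term of (9) has expectation at most $C\theta\sqrt m$. Together with (8), this proves (3).

Finally, apply (F2) with deviation parameter $(\theta\sqrt{mn})^{1/2}$. With (3) and (7), this gives (4). ∎

## Appendix B: Proof of Theorem 2

Write $\mathcal L=\mathcal L_0+\mathcal H$. We have $\sqrt n\,\Phi(\mathcal L)=b(\mathcal L)+Ma(\mathcal E_0-\mathcal H)$. The subgradient inequality for the nuclear norm and the triangle inequality give

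$$\begin{aligned}\sqrt n\,(\Phi(\mathcal L)-\Phi(\mathcal L_0))\ge\Psi(\mathcal H):={}&\sum_f\big(\langle G_f,\hat H_f\rangle+\|P_f\hat H_fQ_f\|_*\big)\\&+M\big(a(\mathcal H)-2a(\mathcal H_\Omega)\big),\end{aligned}\tag{10}$$

where $\mathcal H_\Omega$ is the restriction of $\mathcal H$ to $\Omega$. The function $\Psi$ is positively homogeneous and does not involve $\mathcal E_0$.

*Step 1: four centered processes.* Let $\delta_e$ be the indicator that entry $e$ lies in $\Omega$. Define

$$\xi_1=\sum_f\langle G_f,\hat H_f\rangle,\qquad\xi_2=\sum_f\langle P_f-\mathbb EP_f,|\hat H_f^*|\rangle,$$

$$\xi_3=\sum_f\langle Q_f-\mathbb EQ_f,|P_f\hat H_f|\rangle,\qquad\xi_4=\frac1{\sqrt m}\sum_e(\delta_e-\mathbb E\delta_e)|\mathcal H_e|.$$

For a matrix $Y$ and orthogonal projectors $P,Q$, testing against the polar factor of $Y$ gives $\|YQ\|_*\ge\langle Q,|Y|\rangle$ and $\|PY\|_*\ge\langle P,|Y^*|\rangle$. Condition 2 of Definition 1 then yields

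$$\sum_f\|P_f\hat H_fQ_f\|_*\ge\varepsilon\sum_f\|P_f\hat H_f\|_*+\xi_3\ge\varepsilon^2b(\mathcal H)+\varepsilon\xi_2+\xi_3 .$$

Also $a(\mathcal H_\Omega)\le\rho\,a(\mathcal H)+\xi_4$. For large $C_0$ we have $\theta\le1$ and $\rho\le1/4$. Since $M=\varepsilon^2/\theta$,

$$\Psi(\mathcal H)\ge\varepsilon^2\Big(b(\mathcal H)+\frac{a(\mathcal H)}{2\theta}\Big)-|\xi_1|-|\xi_2|-|\xi_3|-2M|\xi_4|.\tag{11}$$

*Step 2: increments.* In $\xi_1,\xi_2,\xi_3$, the terms at $f$ and $-f$ are equal. The terms with $0\le f\le\lfloor n/2\rfloor$ are independent and centered. For $\xi_3$ this holds conditionally on all the $P_f$, and the conditioning leaves the law of the $Q_f$ unchanged.

By (F4), the maps $Y\mapsto|Y^*|$ and $Y\mapsto|P_fY|$ are $\sqrt2$-Lipschitz. Condition 3 and Parseval's identity therefore show that these three processes satisfy the hypothesis of (4) with $\Lambda=C\Gamma$.

Next, $\|\delta_e-\mathbb E\delta_e\|_{\psi_2}\le C/\sqrt{\log(1/\rho)}$. Use the triangle inequality and Cauchy–Schwarz within each group, and independence between groups. Then $\xi_4$ satisfies the same hypothesis with

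$$\Lambda=C\sqrt{\frac{\ell}{\log(1/\rho)}}\le\frac C{\sqrt{C_0\log(2/\theta)}}.$$

*Step 3: conclusion.* Apply (4) to all four processes. With probability at least $1-8e^{-\theta\sqrt{mn}}$, every $\mathcal H$ with $\max(a(\mathcal H)/\theta,b(\mathcal H))=1$ satisfies

$$\Psi(\mathcal H)\ge\varepsilon^2\Big(\frac12-\frac{C\Gamma\sqrt{\log(2M/\varepsilon^2)}}M-\frac C{\sqrt{C_0}}\Big).$$

The middle fraction decreases in $M\ge1$. At the smallest allowed $M$ it is at most $C\sqrt{\log C_0}/C_0$. For large $C_0$, the right side is therefore at least $\varepsilon^2/4$.

By homogeneity, $\Psi(\mathcal H)\ge\varepsilon^2a(\mathcal H)/(4\theta)=Ma(\mathcal H)/4$ for all $\mathcal H$. Substituting into (10) proves (5). ∎

## Appendix C: Proof of Theorem 3

The Fourier slices of a Gaussian tensor with $0\le f\le\lfloor n/2\rfloor$ are independent. They are standard real Gaussian matrices if $f\in\{0,n/2\}$, and standard complex Gaussian matrices otherwise.

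Fix $f$. Almost surely, the row space of the $f$th slice of $\mathcal L_0$ is the direct sum of the row spaces of the $\hat Z_{j,f}$. So $Q_f$ is block diagonal, and its blocks are independent uniformly random projectors of rank $q_j-d_j$.

Condition on all $\hat Z_{j,f}$, and let $V$ be an orthonormal basis of the kernel of $Q_f$. By left invariance of the Gaussian law, $G_f=UV^*$, where $U$ is distributed as the first $r$ columns of a Haar matrix. That matrix lies in $U(n_1)$ in the complex case. In the real case it may be taken in $SO(n_1)$, because $r<n_1$.

It follows that $G_f$ is centered and that $P_f=I-UU^*$ is independent of $Q_f$. Moreover $\mathbb EP_f=(1-r/n_1)I$, and the blocks of $\mathbb EQ_f$ are $(1-d_j/q_j)I$. Both means are at least $\varepsilon I$.

The linear statistics in Condition 3 are $2\|B\|_F$-Lipschitz functions of Haar matrices, each of order at least $\varepsilon m$. Apply (F5), summing over the independent blocks in the case of $Q_f$. This shows that $\mathcal L_0$ is $(\varepsilon,C/\sqrt\varepsilon)$-diffuse. Part 1 follows from Theorem 2 with $M=C_1/\varepsilon$ and $\theta=\varepsilon^3/C_1$.

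The problem in Part 2 separates over frequencies. For a nonzero matrix $L$, the unique minimizer of $\|Z\|_*$ subject to $L=LZ$ is $L^\dagger L$ [8]. Hence $\sqrt n\,\hat Z_f=I-Q_f$. Its entries vanish between clusters. Within cluster $j$ they are entries of a uniformly random projector of rank $d_j$, with $0<d_j<q_j$, so they are almost surely nonzero. ∎

## Appendix D: Proof of Theorem 4

In this appendix, constants may depend on $d$ and $\sigma$. In Steps 1–3, all tensors are restricted to their first $d+1$ rows.

The Fourier slices of a clean sample from cluster $j$ are $\hat A_{j,f}z_f$, with $z_f$ a standard real or complex Gaussian vector. The map $\varphi$ has Frobenius norm at most one and is 2-Lipschitz, because $y\mapsto y/\sqrt{1+\|y\|^2}$ is 1-Lipschitz with norm at most one. Put

$$\mu_{j,f}=\mathbb E[\varphi(\hat A_{j,f}z_f)\mid\mathcal A_j],\qquad\langle\mu_i,\mu_j\rangle=\frac1n\sum_f\langle\mu_{i,f},\mu_{j,f}\rangle .$$

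*Step 1: the cluster means are separated.* The range of $\mu_{j,f}$ is the column space of $\hat A_{j,f}$. This matrix has a density and fewer than $d+1$ columns. So its column space is almost surely nonzero, and contains any given nonzero vector with probability zero. Therefore $\mathbb E\|\mu_{j,f}-\mathbb E\mu_{j,f}\|_F^2>0$.

The law of $\hat A_{j,f}$ depends continuously, in total variation, on $\hat B_{j,f}$, which ranges over a compact set. Hence this variance is at least some $2\gamma>0$, uniformly over $\hat B_{j,f}$, over $d_j\le d$, and over the real and complex cases.

For $i\ne j$, independence gives $\mathbb E\|\mu_{i,f}-\mu_{j,f}\|_F^2\ge2\gamma$. By Hoeffding's inequality over $0\le f\le\lfloor n/2\rfloor$,

$$\|\mu_i-\mu_j\|^2\ge\gamma\quad\text{for all }i\neq j,\tag{12}$$

except with probability at most $k^2e^{-cn}$.

*Step 2: the affinities are accurate.* Let $\eta=\gamma/208$. Fix a sample $s$ in cluster $j$, with clean version $\mathcal L_s$ and clipped observation $\mathcal Y_s$.

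By Gaussian tail bounds, outside an event of probability $Ce^{-c\sqrt n}$, every horizontal slice of $\mathcal A_j$ has Frobenius norm at most $3\sqrt{dn}$, and $\max_f\|\hat A_{j,f}\|\le n^{1/4}$. Condition on such an $\mathcal A_j$. The entries of $\mathcal L_s$ are then centered Gaussians of variance at most $9d$. So we can choose $T$, depending only on $d$ and $\eta$, with

$$\mathbb E\|\mathcal L_s-\operatorname{clip}(\mathcal L_s)\|_F\le\eta\sqrt n .$$

This norm is an $n^{1/4}$-Lipschitz function of the Gaussian coefficients. It is therefore at most $2\eta\sqrt n$, except with probability $e^{-\eta^2\sqrt n/2}$.

By Hoeffding's inequality over frontal slices, the sample has at most $2\rho_0(d+1)n$ entries in $\Omega$, except with probability $e^{-cn}$. Each error changes a clipped entry by at most $2T$. Choose $\rho_0$ so that $2T\sqrt{2\rho_0(d+1)}\le\eta$. Then $\|\mathcal Y_s-\mathcal L_s\|_F\le3\eta\sqrt n$ for every $\mathcal E_0$ supported in $\Omega$.

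By Parseval's identity and the Lipschitz bound on $\varphi$, each affinity is now within $12\eta$ of the affinity of the clean, unclipped samples. Let $j(s)$ denote the cluster of $s$. Given all the $\mathcal A_j$, the clean affinity of $s\neq s'$ has mean $\langle\mu_{j(s)},\mu_{j(s')}\rangle$. By Hoeffding's inequality it is within $\eta$ of this mean, except with probability $2e^{-cn}$. Thus

$$|W(s,s')-\langle\mu_{j(s)},\mu_{j(s')}\rangle|\le13\eta=\gamma/16\quad\text{for all }s\ne s',\tag{13}$$

except with probability at most $Cn_2^2e^{-c\sqrt n}$.

*Step 3: the clusters are correct.* If $s$ and $s'$ share a cluster, (13) gives $|W(s,u)-W(s',u)|\le\gamma/8$ for every other $u$. So they are linked.

Otherwise, choose $u\ne s$ in the cluster of $s$, and $u'\neq s'$ in the cluster of $s'$. This is possible since every cluster has at least two samples. By (12) and (13),

$$[W(s,u)-W(s',u)]+[W(s',u')-W(s,u')]\ge\|\mu_{j(s)}-\mu_{j(s')}\|^2-\frac\gamma4\ge\frac{3\gamma}4 .$$

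One bracket exceeds $\gamma/4$, so $s$ and $s'$ are not linked.

*Step 4: the blocks are recovered.* Consider the blocks that the algorithm forms from the true partition. They are deterministic, and there are at most $n_1n_2$ of them. A block from cluster $j$ has $d+1$ rows and $q=\min(q_j,d+1)>d_j$ samples.

Its Fourier slices have the form $AZ$, where $A$ is a $(d+1)\times d_j$ submatrix of $\hat A_{j,f}$ and $Z$ is an independent $d_j\times q$ Gaussian matrix. These slices are independent for $0\le f\le\lfloor n/2\rfloor$. Almost surely $P_f$ depends only on $A$, and $Q_f$ only on $Z$. The symmetry $Z\mapsto-Z$ shows that $G_f$ is centered.

We have $\mathbb EQ_f=(1-d_j/q)I\succeq I/(d+1)$. The matrix $\mathbb EP_f$ is positive definite, since a fixed nonzero vector almost surely lies outside the column space of $A$. The compactness argument of Step 1 gives a uniform lower bound on it. Hence each block is $(\varepsilon,C(d+1))$-diffuse for some $\varepsilon=\varepsilon(d,\sigma)>0$.

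The restriction of $\Omega$ to a block is $(\rho_0,(d+1)^2)$-random. Choose $M$ as in Theorem 2, and decrease $\rho_0$ to meet its hypothesis. Each block is then recovered, except with probability at most $8e^{-c\sqrt n}$. A union bound with Steps 1–3 completes the proof. ∎

## Appendix E: Proof of Proposition 1

For Part 1, write a Fourier slice of cluster $j$ as $AZ$. If $q_j\le d_j$, the map $A\mapsto AZ$ is onto for almost every $Z$. If $n_1\le d_j$, the map $Z\mapsto AZ$ is onto for almost every $A$. In either case the cluster has a density on $\mathbb R^{n_1\times q_j\times n}$, and it is independent of the other clusters.

An erased entry of this cluster therefore has a continuous conditional law given everything the estimator sees. Up to a null event, success requires that no entry of the cluster be erased. This has probability $(1-\rho)^{n_1q_jn}$.

For Part 2, the frontal slices of cluster $j$ are independent and have no atoms. A fully erased slice is guessed correctly with probability zero. Each slice is fully erased with probability $\rho^{n_1q_j}$, independently of the others. ∎
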